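# Posterior Inference with Multivariate Heavy Tails in Every Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable distributions are closed under linear maps but not under conditioning, which makes inference in the model $Y=AX+Z$ difficult. Bickson and Guestrin gave an iteration for this model that converges under two spectral conditions on $A$. It recovers the parameters of the hidden variables, rather than their law given the observed values.

We compute the conditional law itself, with no condition on $A$. For $N$ stable variables with any exponent $0<\alpha<2$ and any skewness, we sample the joint posterior with mean total variation error $\epsilon$ in time $\exp(N^{1/(1+\alpha)}\operatorname{polylog}(N/\epsilon))$. For two-sided stable laws tempered at a fixed scale, the time is polynomial in $N$ and $1/\epsilon$. Errors are averaged over observations drawn from the model. For worst-case observations, subexponential time would refute the exponential time hypothesis.

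As an application, we show that posterior marginals in sparse networks are, on average, determined locally at every fixed coupling strength.

## 1 Introduction

Traffic volumes and channel interference are often sums of independent terms, a few of which dominate the rest. A natural model is $Y=AX+Z$, where $A$ is known and the entries of $X$ and $Z$ are independent $\alpha$-stable variables. The inference task is to describe $X$ once $Y=y$ has been measured.

Bickson and Guestrin [1] proposed the Stable-Jacobi algorithm for this task. Their Theorem 4.5 concerns an invertible square matrix with unit diagonal. It gives convergence when
$$\rho(|I-A|^\alpha)<1\qquad\text{and}\qquad \rho(I-A)<1,$$
where $\rho$ is the spectral radius and $|\cdot|^\alpha$ acts entrywise. The inputs are the stable parameters of the $Y_i$, so the output does not depend on the realized $y$. The conditional law does, and it is generally not stable. For one Cauchy variable in Cauchy noise its density is proportional to $(1+x^2)^{-1}(1+(y-x)^2)^{-1}$, which is bimodal when $|y|>2$.

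Here we treat the conditional law. We isolate a monotonicity property of stable Lévy measures (Section 2) and show that it forces the Gibbs sampler to recover quickly from a shift of one coordinate (Section 3). This yields samplers for every matrix (Section 4). A related argument applies to sparse networks (Section 5).

The contributions are:

- A subexponential-time posterior sampler for every linear stable model. The matrix need not be square, invertible, sparse or well conditioned.
- A fully polynomial sampler, again for every matrix, for a class of priors that includes tempered stable laws. Log-concavity is not assumed.
- A lower bound showing that averaging over $y$ is necessary, even when both spectral radii above are zero.
- A locality theorem that gives linear-time approximate marginals on sparse networks.

### 1.1 Related work

Three lines of work are relevant: estimation with stable laws, posterior sampling in linear models, and identities for infinitely divisible laws.

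The closest result on exact inference is the Cauchy estimator of Idan and Speyer [2]. It writes the conditional characteristic function as a sum whose number of terms grows with each measurement. Chouity et al. [3] compute conditional means for certain stable pairs, and Misra and Kuruoglu [4] learn stable graphical models. We know of no earlier subexponential guarantee for the joint posterior that covers all matrices, for any $\alpha<2$.

Provable samplers for other linear models use a random design [5], a relation between the prior and the spectrum of the matrix [6], conditions of restricted isometry type [7], or log-concavity [8]. Our sequence of artificially noised observations follows the idea used by Xun, Gupta and Price [8]. Chandrasekaran, Meka and Stavropoulos [9] show that a random support makes sparse regression tractable for arbitrary designs. Their guarantee concerns prediction error.

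Identity (2) below is the Stein identity for infinitely divisible laws [10]. We combine it with the variational formula for relative entropy [11], the Holley–Stroock comparison [12], and Widman's hole-filling iteration [13]. The new step is Theorem 3.2, which turns that identity into a relaxation bound.

## 2 Stable distribution

Fix $0<\alpha<2$; the Gaussian case $\alpha=2$ is solved by linear algebra. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\alpha$ and may change between occurrences.

**Definition 2.1.** For $|\beta|\le1$, put $\nu_\beta(du)=(1+\beta\operatorname{sgn}u)|u|^{-1-\alpha}du$. A *standard stable* variable $\xi$ satisfies
$$\log Ee^{it\xi}=\int\big(e^{itu}-1-itu1_{|u|\le1}\big)\,\nu_\beta(du).$$
The *tempered stable* law with cutoff $T\ge1$ is the centered infinitely divisible law with Lévy measure $e^{-|u|/T}\nu_\beta(du)$ and no Gaussian part.

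Every $\alpha$-stable variable is an affine function of a standard one. The next definition lists the properties that the sampler uses.

**Definition 2.2.** Let $L,T\ge1$, $\Theta\ge2$ and $\delta\ge0$. A positive density $f$ is *$(L,T,\Theta,\delta)$-regular* if $\log f$ is $L$-Lipschitz, $\int x^2f\le\Theta$, and some function $\kappa$, locally absolutely continuous away from zero, satisfies
$$u\kappa(u)\ge0,\qquad \int u\kappa(u)\,du\le\Theta,\qquad |\kappa|\le-T\kappa',\tag{1}$$
$$\Big\|\,xf(x)-\int\kappa(u)\,[f(x-u)-f(x)]\,du\,\Big\|_{L^1(dx)}\le\delta.\tag{2}$$

**Proposition 2.3.**

a) The standard Laplace density $\frac12e^{-|x|}$ is $(1,1,2,0)$-regular, with $\kappa(u)=\operatorname{sgn}(u)e^{-|u|}$.

b) A tempered stable density with $|\beta|\le\beta_0<1$ is $(L,T,CT^2,0)$-regular, where $L$ depends only on $\alpha$ and $\beta_0$.

c) Let $T\ge1$ and $0<\delta<1/2$. Up to an additive constant, every standard stable variable is an independent sum $\xi^\circ+\zeta$, where $P(\zeta\ne0)\le CT^{-\alpha}$ and $E|\zeta|^{\alpha/2}\le C$. The density of $\xi^\circ$ is within $\delta$, in $L^1$, of a $(C\log^C(T/\delta),CT,CT^2,\delta)$-regular density.

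All proofs appear in the supplementary material.

## 3 Softened linear models

Let $A$ be any real $m\times n$ matrix and put $N=n+m$. Standardize the entries of $(X,Z)$ to obtain independent variables $\xi_1,\dots,\xi_N$ with densities $f_1,\dots,f_N$. Then $Y=B\xi+\text{const}$ for a known matrix $B$. Zero scales, including noiseless observations, are allowed.

Let the $q$ rows of $O$ be an orthonormal basis of the row space of $B$. Observing $Y$ is equivalent to observing $W=O\xi$.

**Definition 3.1.** A sampler with input $Y$ and output $\hat\xi$ has *error*
$$E\,\big\|\operatorname{law}(\hat\xi\mid Y)-\operatorname{law}(\xi\mid Y)\big\|_1 .$$

Here $\|\cdot\|_1$ is twice the total variation distance. This error bounds the errors of all marginals simultaneously. *Time* means the expected number of elementary real operations, random draws, and calls to evaluate or sample univariate prior laws. These laws do not depend on $A$ or $Y$.

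### 3.1 Relaxation after a shift

The *softened model* observes $W'=O\xi+\Sigma\eta$. Here $\eta$ has independent standard Laplace entries and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_q)$. Its posterior is
$$\pi(x\mid w)\propto\prod_{k=1}^N f_k(x_k)\prod_{i=1}^q e^{-|w_i-(Ox)_i|/\sigma_i}.$$

Write $z=(\xi,\eta)$, and extend the notation $f_k,\kappa_k$ to its Laplace coordinates. A Gibbs step resamples a uniformly chosen $\xi_j$ from its conditional law and adjusts $\eta$ to keep $W'$ fixed. Let $K$ be this Markov operator, and define
$$\mathcal L=I-K,\qquad Q_\lambda=(I+\lambda\mathcal L)^{-1},\qquad \Pi F=E[F\mid W'].$$
Thus $Q_\lambda$ performs a geometric number of Gibbs steps with mean $\lambda$.

The law of $z+ue_k$ has density
$$R_{k,u}(z)=f_k(z_k-u)/f_k(z_k)$$
relative to the law of $z$. Running the chain changes this density to $Q_\lambda R_{k,u}$. A fresh posterior draw would change it to $\Pi R_{k,u}$. The next theorem shows that the two are close. Norms of functions of $z$ are taken under the law of $z$.

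**Theorem 3.2.** Suppose every $f_k$ is $(L,T,\Theta,\delta)$-regular, with $0<\delta<1$. Let $\sigma=\min(1,\sigma_1,\dots,\sigma_q)$. If
$$\lambda\ge\frac{4N^2\Theta}{\sigma^2\delta^2}\Big(\frac{2L\Theta}{\delta}\Big)^{5LT},$$
then
$$\sum_{k=1}^{N+q}\int|\kappa_k'(u)|\,\big\|(Q_\lambda-\Pi)R_{k,u}\big\|_1^2\,du\le63NL\delta .$$

## 4 Main result: posterior inference for every matrix

### 4.1 Inference with regular priors

Let $U$ equal zero with probability $1/4$, and otherwise be Laplace with scale $2$. If $\eta_i$ is an independent standard Laplace variable, then $\eta_i+U$ is Laplace with scale $2$, because
$$\frac{1+t^2}{1+4t^2}=\frac14+\frac34\cdot\frac1{1+4t^2}.$$
We use this to add noise to the data and then remove it in small steps.

> **Algorithm 1: Gibbs-Anneal.**
>
> 1. Fix $t_*=2Jq$ stages that lower every scale $\sigma_i$ from $2^J$ to $2^{-J}$. Stage $t$ halves scale $i_t$, to a new value $s_t$.
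> 2. Set $W_{t_*}=W+2^{-J}\eta$. Going backwards, set $W_{t-1}=W_t+s_tU_te_{i_t}$, with independent copies $U_t$ of $U$. Let $\pi_t$ be the softened posterior at stage $t$.
> 3. Draw $x^0$ from the prior. For $t=1,\dots,t_*$, obtain $x^t$ from $x^{t-1}$ by running $Q_\lambda$ for $\pi_t(\cdot\mid W_t)$.
> 4. With $x=x^{t_*}$, return $x+O^\top(W-Ox)$.

**Theorem 4.1.** There is an absolute constant $C_0$ such that the following holds. Let $0<\epsilon<1/2$ and $H=NL\Theta/\epsilon$. If every prior is $(L,T,\Theta,H^{-C_0})$-regular, then for every matrix Algorithm 1 can be implemented with error at most $\epsilon$ in time $H^{O(LT)}$.

In particular, for tempered stable variables with $|\beta_k|\le\beta_0<1$ and arbitrary scales and shifts, the time is $(NT/\epsilon)^{C(\alpha,\beta_0)T}$.

### 4.2 Inference in stable distributions

By Proposition 2.3(c), a stable vector is nearly a regular vector plus a sparse vector $\zeta$ of large jumps. We round $\zeta$ to a finite list $\mathcal Z$ and use Algorithm 1 to weigh the candidates.

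> **Algorithm 2: Stable-Anneal.**
>
> 1. Generate $W_0,\dots,W_{t_*}$ as in Algorithm 1.
> 2. For each $\zeta\in\mathcal Z$, make $n_0$ independent runs of step 3 of Algorithm 1 on the data $(W_t-O\zeta)_t$.
> 3. Let $\hat p_t^\zeta(u)$ be the average over these runs of $2e^{|\ell|/2-|\ell-u|}$, where $\ell=(W_{t-1}-O\zeta-Ox^{t-1})_{i_t}/s_t$.
> 4. Select $\hat\zeta$ with probability proportional to $P(\zeta)\prod_t\hat p_t^\zeta(U_t)$.
> 5. Make a fresh run for $\hat\zeta$. With $x=x^{t_*}+\hat\zeta$, return $x+O^\top(W-Ox)$.

The following is the main theorem.

**Theorem 4.2.** Let $Y=AX+Z$, where $A$ is any real matrix and the $N$ entries of $(X,Z)$ are independent $\alpha$-stable variables. Their scales, shifts and skewness parameters in $[-1,1]$ are arbitrary. For $0<\epsilon<1/2$, Algorithm 2 samples the joint posterior with error at most $\epsilon$ in time
$$\exp\!\big(CN^{1/(1+\alpha)}\log^C(N/\epsilon)\big),$$
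where $C$ depends only on $\alpha$.

The power of $N$ is $1/2$ for Cauchy variables. It is $2/3$ for the Lévy variables used in the application of [1].

### 4.3 Worst-case observations

The spectral conditions of [1] do not make the posterior tractable for every $y$.

**Theorem 4.3.** Assume the randomized exponential time hypothesis. No algorithm running in time $2^{o(N)}$ times a polynomial in the input length samples $p(x\mid y)$ within total variation $1/4$ for every integer vector $y$. This holds for symmetric standard stable variables and square $0/1$ matrices with unit diagonal satisfying
$$\rho(|I-A|^\alpha)=\rho(I-A)=0.$$

## 5 Application: sparse flow networks

In network monitoring, the columns of $A$ are flows and the rows are measurement points. If each flow meets few points and each point sees few flows, one would like to infer a flow from nearby measurements alone.

Rescale so that $Y=B\xi$, with $B=[A\ \ I]$ and standard stable $\xi_k$. Call two rows adjacent if some column is nonzero in both. Let $\mathcal N_r(k)$ be the set of rows within distance $r$ of the support of column $k$.

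**Theorem 5.1.** Suppose $|\beta_k|\le\beta_0<1$ and $|B_{ik}|\le B_0$, and every row and column of $B$ has at most $\Delta$ nonzero entries. For each $\epsilon>0$ there is a radius $r=r(\alpha,\beta_0,B_0,\Delta,\epsilon)$ such that
$$\frac1N\sum_{k=1}^nE\,\big\|p(x_k\mid Y)-p(x_k\mid Y_{\mathcal N_r(k)})\big\|_1\le\epsilon .$$

The bound $B_0$ can be arbitrarily large, and the network can have short cycles or be an expander. Each local marginal is an integral of bounded dimension. At fixed average accuracy, inference is therefore distributed and takes total time $O(N)$.

## 6 Conclusion and future work

For observations drawn from a linear stable model, no matrix makes posterior inference exponentially hard. For two-sided laws tempered at a fixed scale, it takes polynomial time.

We have not obtained a polynomial-time sampler for untempered stable laws. The obstacle is the factor $T$ in (1), which enters the exponent of Theorem 3.2. Removing it is the main open problem. The constants are large, and we make no claim about practical running times.

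## 7 Supplementary material

### 7.1 Proof of Proposition 2.3

Let $f$ be a centered infinitely divisible density with $f'\in L^1$, no Gaussian part, and Lévy measure $\kappa(u)\,du/u$. Suppose its variance $\int u\kappa$ is finite. Differentiating its characteristic function gives
$$-i\hat f'(t)=\hat f(t)\int(e^{itu}-1)\kappa(u)\,du .$$
This is (2) with $\delta=0$, and (a) follows.

For (b), condition (1) is immediate. If $L$ is large in terms of $\alpha$ and $\beta_0$, then $|\kappa(u)|\ge e^{-L|u|}$. Hence $f$ is the convolution of a Laplace density of scale $1/L$ with a probability measure. So $\log f$ is $L$-Lipschitz.

For (c), let $\xi^\circ$ be centered with Lévy measure $\min(1,e^{1-|u|/T})\nu_\beta(du)$. Its function $\kappa$ satisfies (1) with parameters $CT$ and $CT^2$. The remaining jumps exceed $T$ in size and have total rate at most $CT^{-\alpha}$. Let $\zeta$ be their sum. Subadditivity of $|x|^{\alpha/2}$ gives $E|\zeta|^{\alpha/2}\le C$.

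Let $f$ be the density of $\xi^\circ$. Since $|\hat f(t)|\le Ce^{-c|t|^\alpha}$, it is bounded and $\|f^{(j)}\|_\infty\le(Cj)^{Cj}$ for $j\ge1$. Yamazato's theorem [14] states that an infinitely divisible law is unimodal if $|\kappa(u)|$ is nonincreasing in $|u|$ on each half-line. So $f$ is unimodal.

Fix $x$ with $f(x)>0$, and put $j=\lceil\log(e+1/f(x))\rceil$. On one side of $x$ we have $f\le f(x)$. On an interval of length $h=(Cj)^{-C}/e$ on that side, the Taylor polynomial of degree $j-1$ differs from $f$ by at most $e^{-j}\le f(x)$. Markov's inequality for polynomials gives $|f'(x)|\le4j^2f(x)/h$. At zeros of $f$ the derivative vanishes. Thus
$$|f'|\le Cf\log^C(e+1/f)\le C\sqrt f.\tag{3}$$

The $j$th cumulant of $\xi^\circ$ is $O_j(T^j)$. As $f'$ is bounded,
$$f(x)^2\le CP(|\xi^\circ|\ge|x|)\le C(T/|x|)^{32}.$$
By (3), $|f'(x)|\le C(T/|x|)^8$.

Let $g\propto(1+x^2)^{-2}$ be a density. Put $\theta=\delta/(CT^2)$ and $\tilde f=(1-\theta)f+\theta g$. For $|x|\ge x_0:=CT^2\theta^{-1/4}$ we have $|f'|\le\theta g$. For $|x|\le x_0$, use the first bound in (3) when $f\ge(\theta g(x_0))^2$, and the second otherwise. In all cases $|\tilde f'|\le C\log^C(T/\delta)\tilde f$.

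The expression inside the norm in (2) is linear in the density and vanishes for $f$. Its norm for $\tilde f$ is therefore at most $C\theta T^2\le\delta$. Also $\|\tilde f-f\|_1\le\delta$ and $\int x^2\tilde f\le CT^2$. ∎

### 7.2 Proof of Theorem 3.2

Put $S_k=f_k'(z_k)/f_k(z_k)$, so that $|S_k|\le L$. Resampling $\xi_j$ moves $z$ in the direction
$$v_j=(e_j,-\Sigma^{-1}Oe_j),\qquad \sum_k|(v_j)_k|\le2\sqrt N/\sigma .$$
Let $\Pi_j$ be conditional expectation given the line $z+\mathbb Rv_j$. Then $K=N^{-1}\sum_j\Pi_j$, and
$$\mathcal D(F):=E[F\mathcal LF]=\frac1N\sum_j\|F-\Pi_jF\|_2^2 .$$
Each summand is the least squared distance from $F$ to a function that is constant in direction $v_j$. That class of functions is translation invariant, and $R_{k,h}\le e^{L|h|}$. Hence
$$\mathcal D(F(\cdot+he_k))\le e^{L|h|}\mathcal D(F).\tag{4}$$

**Step 1: a penalized relative entropy.** Fix $k$ and write $R_u=R_{k,u}$. For positive $\phi$ bounded away from zero and infinity, define
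$$\Phi_{\lambda,u}(\phi)=1+E[R_u\log\phi^2-\phi^2]-2\lambda\mathcal D(\phi).$$
Let $\mathcal K_\lambda(u)$ be its supremum. The Euler equation is
$$(1+2\lambda)\phi-R_u/\phi=2\lambda K\phi.\tag{5}$$
Solving for the positive root on the left, with the right side given, defines an order-preserving map. It preserves the set of functions with values in $[e^{-L|u|/2},e^{L|u|/2}]$. Iteration from the lower constant therefore increases to a solution $\phi$ of (5).

By (5) and concavity of the logarithm, every admissible $\psi$ satisfies
$$\Phi_{\lambda,u}(\psi)\le\Phi_{\lambda,u}(\phi)-\|\psi-\phi\|_2^2-2\lambda\mathcal D(\psi-\phi).\tag{6}$$
In particular, $\phi$ is the maximizer.

Put $\Gamma(z)=\int(\phi(z)-\phi(z'))^2K(z,dz')$, so that $E\Gamma=2\mathcal D(\phi)$. Multiplying (5) by $\phi$ gives $R_u=(I+\lambda\mathcal L)\phi^2+\lambda\Gamma$. Consequently
$$\|Q_\lambda R_u-\phi^2\|_1=2\lambda\mathcal D(\phi),\qquad E\phi^2+2\lambda\mathcal D(\phi)=1.\tag{7}$$

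The function $\psi=\sqrt{\Pi R_u}$ has $\mathcal L\psi=0$. Its value under $\Phi_{\lambda,u}$ is $\mathcal K_*(u):=E[R_u\log\Pi R_u]\ge0$. Define
$$g_\lambda(u)=\mathcal K_\lambda(u)-\mathcal K_*(u).$$
Dropping the penalty, and using $\|R_u-1\|_1\le L|u|$, gives
$$0\le g_\lambda(u)\le E[R_u\log R_u]\le E[(R_u-1)\log R_u]\le L^2u^2.\tag{8}$$
By (6), (7) and Cauchy–Schwarz, $\|(Q_\lambda-\Pi)R_u\|_1\le g_\lambda+2\sqrt{g_\lambda}$. This norm is also at most $2$. Therefore
$$\|(Q_\lambda-\Pi)R_u\|_1^2\le9g_\lambda(u).\tag{9}$$

**Step 2: differentiating in the shift.** Use $\phi(\cdot+he_k)$ as a competitor at $u-h$. The logarithmic term is unchanged, so (4) gives
$$\mathcal K_\lambda(u)-\mathcal K_\lambda(u-h)\le E[(R_h-1)\phi^2]+2\lambda(e^{L|h|}-1)\mathcal D(\phi).$$
By (7), the right side is at most $e^{L|h|}-1$. Thus $\mathcal K_\lambda$ is Lipschitz. Letting $h\to0$ from both sides shows that, for almost every $u$,
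$$\big|\mathcal K_\lambda'(u)+E[S_k\phi^2]\big|\le2L\lambda\mathcal D(\phi).$$

Let $p$ be the density of $W'$, and let $a$ be column $k$ of $[O\ \ \Sigma]$. Then $\mathcal K_*(u)=E[\log p(W')-\log p(W'+ua)]$ and $\partial_a\log p(W')=\Pi S_k$. Hence $\mathcal K_*'(u)=-E[S_k\Pi R_u]$.

Using $\phi$ as a competitor at $\lambda/2$ gives $\lambda\mathcal D(\phi)\le g_{\lambda/2}(u)-g_\lambda(u)$. Combining these facts with (7),
$$\big|g_\lambda'(u)+E[S_k(Q_\lambda-\Pi)R_u]\big|\le4L\big(g_{\lambda/2}(u)-g_\lambda(u)\big).\tag{10}$$

**Step 3: summing over coordinates.** Restore the index $k$ and set
$$G(\lambda)=\sum_k\int(-\kappa_k')\,g_{k,\lambda}\,du .$$
By (1), $u^2\kappa_k(u)\to0$ at zero and at infinity, and $\int u^2|\kappa_k'|\le2\Theta$. There are at most $2N$ coordinates. So (8) gives $G\le4NL^2\Theta$ and justifies the integration by parts $G(\lambda)=\sum_k\int\kappa_kg_{k,\lambda}'$.

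By (2), $\int\kappa_k(u)(R_{k,u}-1)\,du$ is within $\delta$ of $z_k$ in $L^1$. Integrate (10) against $\kappa_k$ and use $|\kappa_k|\le-T\kappa_k'$. This gives
$$G(\lambda)\le-E[S\cdot(Q_\lambda-\Pi)z]+4NL\delta+4LT\big(G(\lambda/2)-G(\lambda)\big).\tag{11}$$

We now bound the first term. We have $z=\sum_j\xi_jv_j+(0,\Sigma^{-1}W')$, and $Q_\lambda-\Pi$ annihilates functions of $W'$. Moreover $\Pi_j(S\cdot v_j)=0$, because the derivative of a density integrates to zero along a line. Thus
$$E[S\cdot(Q_\lambda-\Pi)z]=\sum_jE\big[(S\cdot v_j)(I-\Pi_j)Q_\lambda\xi_j\big].$$
The spectral theorem gives $\mathcal D(Q_\lambda\xi_j)\le\Theta/\lambda$. The absolute value of the sum is therefore at most
$$N\cdot\frac{2L\sqrt N}{\sigma}\sqrt{\frac{N\Theta}{\lambda}}.$$
This is at most $NL\delta$ when $\lambda\ge\lambda_0:=4N^2\Theta/(\sigma\delta)^2$.

**Step 4: iteration.** For $\lambda\ge\lambda_0$, (11) rearranges to
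$$G(\lambda)-5NL\delta\le\frac{4LT}{1+4LT}\big(G(\lambda/2)-5NL\delta\big).$$
The factor is at most $e^{-1/(5LT)}$. The assumed size of $\lambda$ permits $\lceil5LT\log(2L\Theta/\delta)\rceil$ halvings without going below $\lambda_0$. Hence $G(\lambda)\le7NL\delta$, and (9) completes the proof. ∎

### 7.3 Proof of Theorem 4.1

Constants in this proof are absolute. Take $J=\lceil C\log H\rceil$ and $\delta=H^{-C_0}$. Choose $\lambda=H^{O(LT)}$ from Theorem 3.2, with $\sigma=2^{-J}$.

We track the mean $L^1$ distance between $\pi_t(\cdot\mid W_t)$ and the law of $x^t$ given all the data. Markov kernels contract this distance, so the errors of the stages add.

**Start.** The initial error is the distance of $\operatorname{law}(\xi,W_0)$ from the product of its marginals. With $\xi'$ an independent copy of $\xi$, it is at most
$$2^{-J}E\sum_i|(O\xi-O\xi')_i|\le2^{1-J}N\sqrt\Theta .$$

**One stage.** Work in the softened model of stage $t$, whose observation $W_t$ is independent of $U_t$. Let $k$ index the coordinate $\eta_{i_t}$. Given $U_t=u$, the density of $\pi_{t-1}(\cdot\mid W_{t-1})$ relative to $\pi_t(\cdot\mid W_t)$ is $F_u/\Pi F_u$, where
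$$F_u=E_{U'}R_{k,U'-u}=\tfrac12e^{|z_k|-|z_k+u|/2}\ge\tfrac12e^{-|u|/2}.$$
Here $U'$ is an independent copy of $U$.

Multiplication by a function of $W_t$ commutes with $Q_\lambda$. The error of this stage, given $U_t=u$, is therefore at most
$$\min\{2,\ 2e^{|u|/2}E\,b(U'-u)\},\qquad b(v):=\|(Q_\lambda-\Pi)R_{k,v}\|_1 .$$
Theorem 3.2 gives $\int e^{-|v|}b(v)^2dv\le\gamma:=63NL\delta$. Also $b\le2$ and $b(0)=0$. Apart from its atom at zero, $U'-U$ has density at most one, and $P(|U|>a)\le e^{-a/2}$.

Split at $|U|=a$ and $|U'-U|=4a$, and apply Cauchy–Schwarz. The stage error is at most
$$2e^{-a/2}+2e^{a/2}\big(4e^{-a}+\sqrt{2\gamma}\,e^{2a}\big).$$
With $e^a=\gamma^{-1/6}$, this is at most $13\gamma^{1/12}$.

**Implementing a Gibbs step.** Each univariate conditional density has an $H^{O(1)}$-Lipschitz logarithm. Its restriction to $[-\Lambda,\Lambda]$ can be sampled exactly by rejection from a step function, in time $\Lambda H^{O(1)}$. A run with restricted draws can be coupled to an unrestricted run until the latter draws outside this interval.

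Start the unrestricted run from $\pi_{t-1}$. Then $z_k+U_t$ is Laplace with scale $2$. Outside an event of probability $2e^{-a/2}$, we have $|U_t|\le a$ and $|z_k|\le2a$, so the starting density $F_u/\Pi F_u$ is at most $e^{3a}$. A stationary run, averaged over $W_t$, draws outside the interval with probability at most $\lambda\Theta/\Lambda^2$. Taking $\Lambda^2=\lambda\Theta e^{4a}$ adds only $O(\gamma^{1/12})$ to the stage error.

For large constants we conclude that, for every $t$,
$$E\,\big\|\operatorname{law}(x^t\mid W_0,\dots,W_t)-\pi_t(\cdot\mid W_t)\big\|_1\le\epsilon/2.\tag{12}$$

**Final projection.** The logarithm of the joint prior is $L\sqrt N$-Lipschitz in Euclidean norm. So the conditional laws of $(I-O^\top O)\xi$ given $O\xi=w$ and given $O\xi=w'$ are within $4L\sqrt N|w-w'|$ in $L^1$.

If $x$ is an exact sample from $\pi_{t_*}(\cdot\mid W_{t_*})$, then $W_{t_*}-Ox$ and $W_{t_*}-W$ both have the law of $2^{-J}\eta$. The last step of the algorithm thus adds error $O(LN2^{-J})\le\epsilon/2$. The claim for tempered laws follows from Proposition 2.3(b). ∎

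### 7.4 Proof of Theorem 4.2

It suffices to obtain error $C\epsilon$.

**A finite list of jumps.** The error of a sampler equals $\|\operatorname{law}(W,\hat\xi)-\operatorname{law}(W,\xi)\|_1$. Both laws are images of the prior under fixed kernels. We may therefore change the prior by $O(\epsilon)$ in $L^1$.

Take $T=N^{1/(1+\alpha)}$, $\Theta=(N/\epsilon)^C$ and $\epsilon'=(\epsilon/N)^2$. Apply Proposition 2.3(c) with $\delta=(\epsilon/N)^{C'}$, absorbing the additive constants into the shifts. The resulting $L$ is polylogarithmic in $T/\delta$. For large $C'$, the hypothesis of Theorem 4.1 therefore holds at accuracy $\epsilon'$.

Make three changes to the prior:

1. Replace the law of each $\xi_k^\circ$ by its regular approximation.
2. Round each $\zeta_k$ to a multiple of $\delta$.
3. Condition on $|\zeta_k|\le\sqrt\Theta$ for all $k$, and on at most $C(NT^{-\alpha}+\log(1/\epsilon))$ entries being nonzero.

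The first two changes cost at most $N\delta$ and $NL\delta$. The third costs $O(\epsilon)$, by Markov's and Chernoff's inequalities. The set $\mathcal Z$ of remaining values satisfies
$$\log|\mathcal Z|\le C\big(NT^{-\alpha}+\log(1/\epsilon)\big)\log(N/\epsilon).$$

**Predicting the increments.** Given $\zeta,W_0,\dots,W_{t-1}$, the vector $\xi^\circ$ has law $\pi_{t-1}(\cdot\mid W_{t-1}-O\zeta)$. If $\xi^\circ$ is also given, then so is the scaled residual $\ell=\eta_{i_t}+U_t$. By Bayes' formula, $U_t$ then has density
$$2e^{|\ell|/2-|\ell-u|}\le2e^{|u|/2}$$
relative to the law $P_U$ of $U$. Averaging over $\xi^\circ$ gives the true predictive density $p_t^\zeta$.

The estimate $\hat p_t^\zeta$ is also a probability density, for every candidate $\zeta$, right or wrong. Use $\int|p-\hat p|=2\int(p-\hat p)_+$ and split at $|u|=a$. For the true $\zeta$, inequality (12) bounds the bias, and independence of the runs bounds the variance. Hence
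$$E\int|p_t^\zeta-\hat p_t^\zeta|\,dP_U\le2e^{-a/2}+\epsilon'+4e^{a/2}n_0^{-1/2}.$$
Choose $n_0=\lceil(t_*/\epsilon)^4\rceil$ and $e^{a/2}=n_0^{1/4}$. Since $t_*\le CN\log(N/\epsilon)$, these errors sum to $O(\epsilon)$.

**Selecting the jumps.** Let $P$ be the joint law of $\zeta$, the data $(W_t)_t$, and the random seeds of the runs in step 2. Define a second law $\hat P$ as follows. Draw $\zeta$ and the seeds as before. Draw $W_0$ independently, as pure Laplace noise of scale $2^J$. Then draw each $U_t$ from $\hat p_t^\zeta\,dP_U$. This is well defined because $\hat p_t^\zeta$ uses only the data before stage $t$.

Replacing the conditional laws one at a time gives
$$\|P-\hat P\|_1\le C2^{-J}N\sqrt\Theta+\sum_tE_P\int|p_t^\zeta-\hat p_t^\zeta|\,dP_U=O(\epsilon).$$
Step 4 samples exactly from the $\hat P$-conditional law of $\zeta$ given the data and seeds. Its mean distance from the $P$-conditional law is at most $2\|P-\hat P\|_1$.

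By (12) for the fresh run, $x^{t_*}+\hat\zeta$ is therefore within mean error $O(\epsilon)$ of a posterior sample of $\xi$ given $W_{t_*}$. The modified prior is a mixture of translates of a regular product density, so its logarithm is again $L\sqrt N$-Lipschitz. The projection estimate of Section 7.3 applies unchanged.

The total time is $|\mathcal Z|\,(N/\epsilon)^{CLT}$. Since $NT^{-\alpha}=T$ and $L\le C\log^C(N/\epsilon)$, this is the stated bound. ∎

### 7.5 Proof of Theorem 4.3

Under the hypothesis, maximum cut in a loopless multigraph $(V,\mathcal E)$ has no randomized $2^{o(|V|+|\mathcal E|)}$ algorithm. This follows from the sparsification lemma [16] and the standard linear-size reduction from 3SAT through not-all-equal 3SAT.

Given such a graph, put $d_v=\deg(v)+3$ and create the following rows. Each row has its own noise $Z$, and each $X'$ is a new hidden variable.

- For each vertex, one row $X_v+Z$ with observed value $0$.
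- For each edge $uv$, one row $X_u+X_v+X'+Z$ with value $0$.
- For each vertex, $2d_v$ rows $X_v+X'+Z$, half with value $\Lambda$ and half with value $-\Lambda$.

The matrix is square with unit diagonal, and both $I-A$ and $|I-A|^\alpha$ square to zero. Also $N=O(|V|+|\mathcal E|)$.

A symmetric stable density is comparable to $h(x)=(1+|x|)^{-1-\alpha}$ [15]. Up to factors $C^{\pm N}$, the unnormalized posterior of $(X_v)_v$ is therefore
$$\prod_v h(x_v)^2\,h(x_v-\Lambda)^{d_v}h(x_v+\Lambda)^{d_v}\prod_{uv\in\mathcal E}h(x_u+x_v).$$
On the orthant with signs $s_v$, write $x_v=s_v\Lambda+t_v$. Use $h(x_v+s_v\Lambda)\le h(\Lambda)$, and apply $h(a+b)\le h(a)/h(b)$ to the factors $h(x_v)^2$ and to the edge factors. One integrable factor $h(t_v)$ remains for each vertex. The mass of the orthant is thus at most
$$C^N\,h(\Lambda)^{\sum_v(d_v+2)+\operatorname{uncut}(s)}.$$
Integrating over $|t_v|\le1$ gives the matching lower bound, with $C^{-N}$ in place of $C^N$.

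For $\Lambda=2^{C'N}$ with $C'$ a large integer, the signs of a posterior sample form a maximum cut with probability at least $0.99$. The input has polynomial length, so the assumed sampler would contradict the hypothesis. ∎

### 7.6 Proof of Theorem 5.1

Constants may now depend on $\alpha,\beta_0,B_0,\Delta$. Zero columns contribute no error and are ignored.

**Step 1: density bounds.** The isotropic stable density in dimension $d$ has radial profile $g_d\asymp(1+|x|)^{-d-\alpha}$ [15], and $g_d'=-2\pi xg_{d+2}$. Each $f=f_k$ is the convolution of a fixed symmetric stable density with a probability measure. Therefore
$$|f'|,|f''|\le Cf,\qquad f(x-u)\le C(1+|u|)^{1+\alpha}f(x).\tag{13}$$
The exponent $\chi=\log\hat f$ satisfies $t\chi'=\alpha\chi-2i\beta t$, by scaling. Fourier inversion gives
$$-(xf)'=\alpha\int\big[f(\cdot-u)-f+uf'1_{|u|\le1}\big]\nu_\beta(du)+2\beta f'.\tag{14}$$
Since $E|\xi_k|^{\alpha/2}\le C$, it follows that
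$$\int(1+|x|)^{\alpha/2}|(xf)'|\,dx\le C,\qquad |xf(x)|\le C(1+|x|)^{-\alpha/2}.\tag{15}$$
Conditioning on all variables except $\xi_k$ then gives
$$E\big[|B_{ik}\xi_k|;\ |\xi_k|>b,\ |Y_i|\le t\big]\le Ctb^{-\alpha/2}.\tag{16}$$

**Step 2: the information lost by localizing.** Let $p$ be the density of $Y$, and let $p_M$ be that of $Y_M$. For $i\in M$ put $\theta_i^M=\partial_i\log p_M(Y_M)$, and write $\theta_i$ when $M$ contains all rows. This is the conditional expectation, given $Y_M$, of the bounded score $f'/f$ of the $i$th noise variable.

Fix a column $a$ with index $k$, and put $M=\mathcal N_r(k)$. Define
$$\Psi=\log p_M-\log p,\qquad Y^0=Y-\xi_ka,\qquad \psi_k(x)=\Psi(Y^0+xa)-\Psi(Y^0).$$
By (13), $|\psi_k(x)|\le C\log(2+|x|)$, and its first two derivatives are bounded. Also $\psi_k'(\xi_k)=\sum_iB_{ik}(\theta_i^M-\theta_i)$ has mean zero.

Put $r_u=p(Y-ua)/p(Y)$, and define $\bar r_u$ in the same way using $p_M$. Then
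$$d_k(u):=E[\Psi(Y+ua)-\Psi(Y)]=E[r_u\log(r_u/\bar r_u)]\ge0 .$$
By data processing, $d_k$ decreases as $r$ grows. Identity (14) gives
$$G_k:=\alpha\int d_k\,d\nu_{\beta_k}=-E\int(xf)'\psi_k\,dx.\tag{17}$$

**Step 3: removing large observations.** Call row $i$ *large* if $|Y_i|>t_0$. A connected component of large rows is *bad* if it has more than $s$ rows or contains a row with $|Y_i|>t_1$, where $t_1>t_0$. A row is bad if it lies in a bad component. A column is bad if its support contains a bad row. All other rows and columns are *good*.

At most $\Delta(e\Delta^2)^{s+1}$ connected sets of $s+1$ rows meet the support of column $k$. Each contains at least $(s+1-\Delta)/\Delta^2$ pairwise nonadjacent rows outside that support, and these rows are independent. Fix a constant $t_0$ so large that the resulting union bound tends to zero as $s\to\infty$.

Given $b\ge1$, we can now choose $s$, and then $t_1$, so that the following holds. With probability at least $1-b^{-2}$ over $Y^0$, column $k$ is good for every value $\xi_k\in[-b,b]$.

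For fixed $Y^0$, the good values of $\xi_k$ form at most $C$ bounded intervals. Integrate by parts on these intervals and use (15) and (17). The discrepancy is always at most $C$. It is at most $Cb^{-\alpha/4}$ when the intervals cover $[-b,b]$. Hence
$$\big|G_k-E[1_{k\text{ good}}\,\xi_k\psi_k'(\xi_k)]\big|\le Cb^{-\alpha/4}.\tag{18}$$

**Step 4: summing over rows.** Let $M_r(i)$ be the ball of radius $r\ge s$ around row $i$. The variable $1_{i\text{ good}}Y_i$ is bounded and is determined by $Y_{M_r(i)}$. Therefore
$$\sum_iE\big[1_{i\text{ good}}Y_i(\theta_i^{M_r(i)}-\theta_i)\big]=0.\tag{19}$$
The rows in the support of a column are mutually adjacent, so
$$1_{i\text{ good}}Y_i=\sum_kB_{ik}\xi_k\big(1_{k\text{ good}}+1_{k\text{ bad}}1_{|Y_i|\le t_0}\big).$$
By Step 3 and (16), the bad columns contribute at most $CN(b^{-1}+b^{-\alpha/2})$ to (19).

In the good terms, replace $\theta_i^{M_r(i)}$ by $\theta_i^{\mathcal N_r(k)}$. We have $M_r(i)\subseteq\mathcal N_r(k)\subseteq M_{r+1}(i)$, and $|Y_i|\le t_1$ in these terms. By (16), for any $b'$ the replacement costs at most
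$$CNt_1(b')^{-\alpha/2}+Cb'\sum_i\big\|\theta_i^{M_{r+1}(i)}-\theta_i^{M_r(i)}\big\|_2 .$$
Each sequence $\theta_i^{M_r(i)}$ is a bounded martingale in $r$. So for some $r\in[s,s+r_0]$, the last sum is at most $CN/\sqrt{r_0}$.

Choose $b'$, and then $r_0$, large. Equations (18) and (19) give $N^{-1}\sum_kG_k\le Cb^{-\alpha/4}$. By monotonicity this holds at radius $s+r_0$, which does not depend on the network.

**Step 5: recovering marginals.** Let $\xi^{>h}$ be the sum of the jumps of $\xi_k$ that exceed $h$ in size. Then $\xi_k-\xi^{>h}$ has variance $O(h^{2-\alpha})$. Write the convolution exponential of $(e^{i\omega u}-1)1_{|u|>h}\nu_{\beta_k}(du)$ as $\delta_0+w(u)\,du$. Here $|w|$ is dominated by a bounded integrable function that depends only on $\alpha$ and $h$. Comparing Fourier transforms gives
$$E[e^{i\omega\xi^{>h}}\mid\xi_k]=1+\int w(u)\frac{f(\xi_k-u)}{f(\xi_k)}\,du .$$
Conditioning on $Y$ or on $Y_M$ replaces the ratio by $r_u$ or $\bar r_u$, respectively. By Pinsker's inequality, the mean absolute difference between the two posterior characteristic functions at $\omega$ is at most
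$$C|\omega|h^{1-\alpha/2}+\int|w(u)|\min\big(2,\sqrt{2d_k(u)}\big)\,du .$$
Since $\nu_{\beta_k}\ge(1-\beta_0)\nu_0$, Step 4 shows that the average of this difference over $k$ tends to zero as $r\to\infty$, uniformly over networks.

For a hidden variable, both posterior densities have bounded logarithmic derivative, by (13). Convolution with a narrow Gaussian therefore changes each by little in $L^1$. After this convolution, Fourier inversion makes their difference small on every bounded interval, in mean and on average over $k$. Their mean tail masses are uniformly small, because each posterior averages to $f_k$. This proves the theorem. ∎
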